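\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\osc}[1]{[#1]_M}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\iter}{\theta^{(\eta)}}
\newcommand{\sdist}{\pi_\eta}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Constant Step Size SGD in the Non-convex Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a constant step size, stochastic gradient descent (SGD) keeps fluctuating, and inference has to be based on averages along its trajectory. Yu, Balasubramanian, Volgushev and Erdogdu showed that these averages are asymptotically normal for dissipative objectives that need not be convex or smooth. Their proof relies on the theory of Harris chains. We give a self-contained proof of their central limit theorem, together with the ergodicity result behind it, in about two pages. After a one-step contraction in the manner of Hairer and Mattingly, a single use of the Cauchy--Schwarz inequality shows that the characteristic functions of the partial sums are almost multiplicative. The proof then ends as it does for independent variables. It uses no martingales, Poisson equation, ergodic theorem, regeneration or spectral theory. We also correct a constant in the original step size condition.
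\end{abstract}

\section{Introduction}

Many non-convex learning problems are solved by running SGD with a fixed step size and averaging the iterates. Error bars for the output require a central limit theorem (CLT) for the algorithm itself. Given an objective $f:\rd\to\R$ and a step size $\eta>0$, the iterates are
\begin{equation}\label{eq:sgd}
\iter_{k+1}=\iter_k-\eta\bigl(\nabla f(\iter_k)+\xi_{k+1}(\iter_k)\bigr),\qquad k\ge0,
\end{equation}
where the random fields $\xi_k:\rd\to\rd$ model the error in the gradient.

Yu, Balasubramanian, Volgushev and Erdogdu~\cite[Theorem 2.1]{YBVE} obtained such a CLT for dissipative $f$ whose gradient grows at most linearly. They check drift, minorization, irreducibility, aperiodicity and Harris recurrence, and then invoke theorems from Chapters 13, 15, 16 and 17 of~\cite{MT}.

The shortest alternative we know how to assemble from the literature starts with the elementary proof of Harris' theorem by Hairer and Mattingly~\cite{HM}. It then solves the Poisson equation and approximates the partial sums by a martingale~\cite{GL}. That route still needs the martingale CLT, and a law of large numbers for the squared martingale increments. We keep its first step and replace everything after it by a direct calculation. This note contains the following.

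\begin{itemize}
\item We prove the CLT of~\cite{YBVE} (Theorem~\ref{thm:clt}) for every initial distribution and every measurable test function of linear growth, using only second moments of the noise. The key step is the bound
\begin{equation}\label{eq:key-intro}
|\psi_{m+n}(s)-\psi_m(s)\psi_n(s)|\le C s^2\sqrt m\qquad\text{for all } m,n,s,
\end{equation}
where $\psi_n$ is the characteristic function of a centered sum of $n$ terms of the stationary chain.

\item Existence, uniqueness and geometric convergence for the stationary distribution (Proposition~\ref{prop:erg}) follow from the same contraction as~\eqref{eq:key-intro}. No limit theorem for Markov chains or dependent sequences is quoted.

\item Our step size range contains the one treated by the proof in~\cite{YBVE}. The statement printed there normalizes the noise constant differently from its proof, and is false if read literally. Section~\ref{sec:clt} explains the difference and Section~\ref{sec:ex1} gives a counterexample.
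\end{itemize}
The bias bounds of~\cite{YBVE} are separate results and are not revisited here.

\vspace{0.1in}
\textbf{More Related Works.}
For decreasing step sizes, the classical normality result for averaged SGD is~\cite{PJ}. The constant step size algorithm was studied as a Markov chain in~\cite{DDB}, under strong convexity. CLTs for general chains are usually proved by martingale approximation~\cite{GL,MT,KW}, by regeneration~\cite{RR,BLL}, or by perturbing the leading eigenvalue of a Fourier kernel~\cite{HH,HP}. Among recent works, \cite{ZX} gives Wasserstein rates under a drift condition, and \cite{BRZ} characterizes the CLT through the Poisson equation, using the martingale CLT for sufficiency.

Several of our ingredients are borrowed. The seminorm and the contraction in Lemma~\ref{lem:contraction} are due to Hairer and Mattingly~\cite{HM}. We use the known variant in which transition laws need only overlap in pairs; see~\cite{Kulik}. Recursion~\eqref{eq:DF} is a Doeblin--Fortet inequality, familiar from the spectral method~\cite{HH}. Characteristic functions from different starting points are compared in~\cite{CS}. Their asymptotic factorization is a known dependence condition~\cite{Jak,Grin}. The device of using adjacent blocks of fixed length, and sending that length to infinity last, appears in Newman's CLT for associated variables~\cite{Newman} and, combined with martingales, in~\cite{Pel}. What we add is that the Doeblin--Fortet inequality gives~\eqref{eq:key-intro} at once, and that this suffices for Newman's device. We have not seen this argument elsewhere.

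\vspace{0.1in}
\textbf{Notation.}
The Euclidean norm is $\norm{\cdot}$, and $\wedge$, $\vee$ stand for minimum and maximum. We write $\pi(u)=\int u\,d\pi$. Expectations for the chain started at a point $x$ or from a law $\pi$ are $\E_x$ and $\E_\pi$. All functions are Borel, the random fields are jointly measurable, and the initial point is independent of the noise.

\section{Central Limit Theorem for the Averaged Iterates}\label{sec:clt}

We work under the three assumptions of~\cite{YBVE}. The first two concern the objective.

\begin{assumption}[Linear growth]\label{asm:growth}
There is $L\ge0$ with $\norm{\nabla f(\theta)}\le L(1+\norm\theta)$ on $\rd$.
\end{assumption}

\begin{assumption}[Dissipativity]\label{asm:diss}
There are $\alpha,\beta>0$ with $\inprod{\theta}{\nabla f(\theta)}\ge\alpha\norm\theta^2-\beta$ on $\rd$.
\end{assumption}

Letting $\norm\theta\to\infty$ shows that $\alpha\le L$. The gradient is not required to be continuous.

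\begin{assumption}[Noise sequence]\label{asm:noise}
The fields $\xi_1,\xi_2,\dots$ are i.i.d., and for some $L_\xi>0$ and all $\theta$,
\[
\E[\xi_1(\theta)]=0,\qquad \E^{1/2}\bigl[\norm{\xi_1(\theta)}^2\bigr]\le L_\xi(1+\norm\theta).
\]
The law of $\xi_1(\theta)$ dominates a measure with Lebesgue density $p_\theta$, and $\inf_{\theta\in C}p_\theta(z)>0$ for every bounded $C\subset\rd$ and every $z\in\rd$.
\end{assumption}

The step size is restricted only by the behavior of the problem at infinity. We require
\begin{equation}\label{eq:step}
0<\eta<\frac{2\alpha}{L^2+\Lambda},\qquad\text{where}\qquad
\Lambda:=\limsup_{\norm\theta\to\infty}\frac{\E\norm{\xi_1(\theta)}^2}{\norm\theta^2}\le L_\xi^2 .
\end{equation}
The condition in~\cite{YBVE} is
\begin{equation}\label{eq:oldstep}
\eta<\frac{\alpha-\sqrt{(\alpha^2-(3L^2+L_\xi))\vee0}}{3L^2+L_\xi}=\frac{\alpha}{3L^2+L_\xi},
\end{equation}
where the equality holds because $\alpha\le L$. It implies~\eqref{eq:step} whenever $\Lambda\le5L^2+2L_\xi$. The proof of~\cite[Lemma A.1]{YBVE} uses the noise bound in the form $\E\norm{\xi_1(\theta)}^2\le L_\xi(1+\norm\theta^2)$. In that case $\Lambda\le L_\xi$, and the range~\eqref{eq:step} is more than twice as long as~\eqref{eq:oldstep}. If $L_\xi$ is instead normalized as in Assumption~\ref{asm:noise}, then~\eqref{eq:oldstep} should have $L_\xi^2$ in place of $L_\xi$, and it again implies~\eqref{eq:step}. The results below therefore cover both ways of making the original statement consistent.

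\begin{proposition}[Ergodicity of SGD]\label{prop:erg}
Under Assumptions~\ref{asm:growth}--\ref{asm:noise} and~\eqref{eq:step}:
\begin{enumerate}[label=(\alph*)]
\item The chain~\eqref{eq:sgd} has exactly one stationary distribution $\sdist$, and $\int\norm\theta^2\sdist(d\theta)<\infty$.
\item There are $\rho\in(0,1)$ and $\kappa<\infty$ such that, if $\phi:\rd\to\R$ satisfies $|\phi(\theta)|\le L_\phi(1+\norm\theta)$, then
\[
\bigl|\E_{\theta_0}[\phi(\iter_k)]-\sdist(\phi)\bigr|\le\kappa L_\phi\,\rho^k(1+\norm{\theta_0})\qquad\text{for all }k\ge0,\ \theta_0\in\rd.
\]
\end{enumerate}
\end{proposition}

Part (b) implies the bound of~\cite[Proposition 2.1]{YBVE}, which has the factor $1+\norm{\theta_0}^2$. For the main result, put $h:=\phi-\sdist(\phi)$ and $S_n(\phi):=\sum_{k=0}^{n-1}h(\iter_k)$.

\begin{theorem}[CLT]\label{thm:clt}
Suppose that Assumptions~\ref{asm:growth}--\ref{asm:noise} and~\eqref{eq:step} hold, and let $\phi$ be as in Proposition~\ref{prop:erg}. Then $\sigma^2_{\sdist}(\phi):=\lim_{n\to\infty}n^{-1}\E_{\sdist}[S_n^2(\phi)]$ exists and is finite. For every initial distribution,
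\[
n^{-1/2}S_n(\phi)\overset{\mathrm d}{\longrightarrow}\mathcal N\bigl(0,\sigma^2_{\sdist}(\phi)\bigr).
\]
Moreover, $\sigma^2_{\sdist}(\phi)=2\sdist(h\hat h)-\sdist(h^2)$, where $\hat h(\theta):=\sum_{k\ge0}\E_\theta[h(\iter_k)]$.
\end{theorem}

The variance may vanish, in which case the limit is the point mass at zero.

The proofs are in Appendix~\ref{sec:proofs}, and the idea is as follows. The difference $\psi_{m+n}-\psi_m\psi_n$ is the covariance of two variables. One is $e^{isS_m}$, which is within $O(|s|\sqrt m)$ of a constant in $L^2$. The other is the conditional characteristic function of the next $n$ terms. It is within $O(|s|)$ of a constant however large $n$ is, because the chain forgets its starting point. This gives~\eqref{eq:key-intro}. At $s=t/\sqrt n$, treating the $n/m$ blocks of length $m$ as independent thus costs only $O(t^2/\sqrt m)$ in total.

\section{Examples}

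Two examples explain where we depart from the formulation in~\cite{YBVE}. Neither is used in the proofs. In both, $d=1$ and $f(\theta)=\theta^2/2$, so we may take $L=\alpha=1$.

\subsection{Multiplicative noise and the step size}\label{sec:ex1}

Let $\xi_k(\theta)=L_\xi(1+|\theta|)Z_k$ with i.i.d.\ standard normal $Z_k$. Assumption~\ref{asm:noise} holds, and $\Lambda=L_\xi^2$. If $\eta\ge2/(1+L_\xi^2)$, then
\[
\E_\theta\bigl[(\iter_1)^2\bigr]=(1-\eta)^2\theta^2+\eta^2L_\xi^2(1+|\theta|)^2\ge\theta^2+\eta^2L_\xi^2,
\]
so no stationary distribution has a finite second moment. The threshold in~\eqref{eq:step} is therefore exact for this family.

Now take $L_\xi=6$ and $\eta=1/10$. Then~\eqref{eq:oldstep} holds, yet $\eta>2/37$. For $\phi(\theta)=\theta$ and any stationary law with a finite mean, the conditional mean of $S_n(\phi)$ given $\iter_0$ is affine in $\iter_0$ with slope at least one. Hence $S_n(\phi)$ has infinite variance for every $n\ge1$. So the literal statement in~\cite{YBVE} does need a correction.

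\subsection{A rough density and the minorization condition}\label{sec:ex2}

Enumerate the rationals as $r_1,r_2,\dots$ and let $G(z)=\sum_j2^{-j}|z-r_j|^{-1/2}$. The series is locally integrable, and we set $G=0$ on the null set where it diverges. Let the noise have density $p(z)\propto\exp(-z^2-G(|z|))$ for every $\theta$, and let $\eta<1$. Assumption~\ref{asm:noise} holds, but $p$ has essential infimum zero on every interval.

Suppose a measure is dominated by the one-step transition laws from all $\theta$ in an interval. Its density $g$ satisfies $g(z)\le\eta^{-1}p\bigl(((1-\eta)\theta-z)/\eta\bigr)$ for almost every such pair $(\theta,z)$. By Fubini's theorem, $g=0$ almost everywhere. Thus the one-step minorization in~\cite[Corollary A.3]{YBVE} can fail. Lemma~\ref{lem:overlap} avoids this by comparing only two starting points at a time.

\section{Discussions}

The proof uses two properties of SGD: the kernel contracts a Lipschitz seminorm, and the weight in that seminorm is square integrable under $\sdist$.

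\vspace{0.1in}
\noindent\textbf{Where the Saving Comes From:}
A martingale proof must show that an average of random squared increments converges. In our argument the only variance that appears is the number $\E_{\sdist}[S_m^2(\phi)]$, so no law of large numbers is needed. A spectral proof must construct and expand an eigenvalue, which is delicate for unbounded $\phi$~\cite[Section 3]{HP}. We expand only the characteristic function of the fixed variable $S_m(\phi)$, so second moments suffice and there is no Lindeberg condition to check. Finally, the estimate that separates the blocks also removes the initial condition, so Harris recurrence plays no role.

\appendix

\section{Proofs for Section~\ref{sec:clt}}\label{sec:proofs}

\subsection{Preliminaries and Additional Notation}

Assumptions~\ref{asm:growth}--\ref{asm:noise} and~\eqref{eq:step} are in force throughout. Write $X_k=\iter_k$ and $V(x)=\norm x$. Let $P$ be the transition kernel, so that $Pu(x)=\E_x[u(X_1)]$.

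Let $\varepsilon(x,y)$ be the mass of $P(x,\cdot)\wedge P(y,\cdot)$, the largest measure dominated by both laws. There exist $X\sim P(x,\cdot)$ and $Y\sim P(y,\cdot)$ with $\mathbb P(X=Y)\ge\varepsilon(x,y)$. Indeed, with probability $\varepsilon(x,y)$ draw one point from the normalized common part, and otherwise draw from the two normalized remainders.

For $M\ge1$ and $u:\rd\to\mathbb C$, define the seminorm
\[
\osc u:=\sup_{x,y}\frac{|u(x)-u(y)|}{M+\norm x+\norm y}.
\]
It is finite exactly when $u$ grows at most linearly, and $|u|\le c(1+V)$ implies $\osc u\le2c$.

\subsection{Proofs of Proposition~\ref{prop:erg} and Theorem~\ref{thm:clt}}

The assumptions enter only through the first two lemmas.

\begin{lemma}[Drift]\label{lem:drift}
There are $\lambda\in(0,1)$ and $b\ge0$ with $P(V^2)\le\lambda^2V^2+b^2$ and $PV\le\lambda V+b$.
\end{lemma}

\begin{proof}
Since the noise is centered,
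\[
P(V^2)(x)=\norm x^2-2\eta\inprod{x}{\nabla f(x)}+\eta^2\norm{\nabla f(x)}^2+\eta^2\E\norm{\xi_1(x)}^2 .
\]
This is bounded on bounded sets. As $\norm x\to\infty$, its ratio to $\norm x^2$ has upper limit at most $1-2\alpha\eta+(L^2+\Lambda)\eta^2<1$. This gives the first bound, and the second follows from $PV\le\sqrt{P(V^2)}$.
\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
For every nonempty bounded $C\subset\rd$, we have $\inf_{x,y\in C}\varepsilon(x,y)>0$.
\end{lemma}

\begin{proof}
The infimum is approached along a sequence of pairs, so we may assume that $C$ is countable. Then $q:=\inf_{x\in C}p_x$ is measurable, integrable and everywhere positive. The function $H(v):=\int q(z+v)\wedge q(z)\,dz$ is positive, and it is continuous because translation is continuous in $L^1$.

Put $a(x):=x/\eta-\nabla f(x)$. When $X_0=x\in C$, the law of $X_1/\eta=a(x)-\xi_1(x)$ dominates $q(a(x)-z)\,dz$. Hence $\varepsilon(x,y)\ge H(a(x)-a(y))$ for $x,y\in C$. The claim follows since $a$ is bounded on $C$.
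\end{proof}

\begin{lemma}[Contraction, after~\cite{HM}]\label{lem:contraction}
There are $M\ge1$ and $\rho\in(0,1)$ such that $\osc{Pu}\le\rho\,\osc u$ whenever $\osc u<\infty$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(\lambda,1)$ and write $r=\norm x+\norm y$. Choose $M\ge1$ so large that
\[
M\varepsilon(x,y)+(\gamma-\lambda)r\ge2b+1\qquad\text{for all }x,y.
\]
This is possible because the second term suffices outside a bounded set of pairs, and Lemma~\ref{lem:overlap} applies on that set. With $X,Y$ coupled as above, Lemma~\ref{lem:drift} gives
\begin{align*}
|Pu(x)-Pu(y)|&\le\osc u\,\E\bigl[M\mathbf 1_{X\ne Y}+\norm X+\norm Y\bigr]\\
&\le\osc u\,\bigl(M-M\varepsilon(x,y)+\lambda r+2b\bigr)\le\osc u\,(M-1+\gamma r).
\end{align*}
Take $\rho=\gamma\vee(1-1/M)$.
\end{proof}

These values of $M$ and $\rho$ are fixed from now on.

\begin{proof}[Proof of Proposition~\ref{prop:erg}]
For $|u|\le1$, Lemmas~\ref{lem:drift} and~\ref{lem:contraction} give
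\[
|P^{k+1}u(0)-P^ku(0)|\le\E_0\bigl|P^ku(X_1)-P^ku(0)\bigr|\le2\rho^k(M+b).
\]
So the laws $P^k(0,\cdot)$ are Cauchy in total variation and converge to a probability measure $\pi$. It is stationary, since $\pi(Pu)=\lim_kP^{k+1}u(0)=\pi(u)$ for bounded $u$. Iterating Lemma~\ref{lem:drift} gives $P^k(V^2)(0)\le b^2/(1-\lambda^2)$. The same bound then holds for $\pi(V^2\wedge N)$ for every $N$, and hence for $\pi(V^2)$.

Put $w:=M+\pi(V)+V$, so that $\pi(w^2)<\infty$. If $\osc u<\infty$, integrating the inequality $|u(x)-u(y)|\le\osc u(M+\norm x+\norm y)$ against $\pi(dy)$ yields
\begin{equation}\label{eq:center}
|u-\pi(u)|\le\osc u\,w .
\end{equation}
Applying this to $P^ku$, we get
\begin{equation}\label{eq:geom}
|P^ku-\pi(u)|\le\rho^k\osc u\,w ,
\end{equation}
which proves (b). If $\pi'$ is any stationary distribution and $u$ is bounded, then $\pi'(u)=\pi'(P^ku)\to\pi(u)$ by bounded convergence. Thus $\pi'=\pi$, which proves (a) with $\sdist=\pi$.
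\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $S_n=S_n(\phi)$. By~\eqref{eq:geom}, the stationary covariances $c_j:=\pi(hP^jh)$ satisfy $|c_j|\le\pi(|hP^jh|)\le\rho^j\osc h^2\,\pi(w^2)$. Therefore
\[
\sigma_m^2:=\frac{\E_\pi[S_m^2]}{m}=c_0+2\sum_{j=1}^{m-1}\Bigl(1-\frac jm\Bigr)c_j
\ \longrightarrow\ c_0+2\sum_{j\ge1}c_j=2\pi(h\hat h)-\pi(h^2)=:\sigma^2 .
\]
For $s\in\R$, let $u_n(x):=\E_x[e^{isS_n}]$ and $\psi_n:=\pi(u_n)=\E_\pi[e^{isS_n}]$. We suppress the dependence on $s$.

\smallskip
\noindent\textbf{Step 1}: \emph{The starting point matters little.}
We have $u_0=1$ and, by the Markov property, $u_{n+1}=e^{ish}\,Pu_n$. Both factors have modulus at most one, so
\begin{equation}\label{eq:DF}
\osc{u_{n+1}}\le\osc{e^{ish}}+\osc{Pu_n}\le|s|\,\osc h+\rho\,\osc{u_n}.
\end{equation}
By induction, $\osc{u_n}\le A|s|$ with $A:=\osc h/(1-\rho)$. Now~\eqref{eq:center} gives
\begin{equation}\label{eq:forget}
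|u_n(x)-\psi_n|\le A|s|\,w(x)\qquad\text{for all }n,\ s,\ x.
\end{equation}

\noindent\textbf{Step 2}: \emph{Splitting off one block.}
The Markov property gives $\psi_{m+n}=\E_\pi[e^{isS_m}u_n(X_m)]$. Since $u_n(X_m)-\psi_n$ has mean zero under $\E_\pi$,
\[
\psi_{m+n}-\psi_m\psi_n=\E_\pi\Bigl[\bigl(e^{isS_m}-1\bigr)\bigl(u_n(X_m)-\psi_n\bigr)\Bigr].
\]
The first factor has modulus at most $|sS_m|$, and~\eqref{eq:forget} bounds the second. By the Cauchy--Schwarz inequality, with $K:=A\,\pi(w^2)^{1/2}$,
\begin{equation}\label{eq:key}
|\psi_{m+n}-\psi_m\psi_n|\le Ks^2\sigma_m\sqrt m\qquad\text{for all }m\ge1,\ n\ge0 .
\end{equation}

\noindent\textbf{Step 3}: \emph{Passing to the limit.}
Fix $t\in\R$ and $m\ge1$. Take $s=t/\sqrt n$ and write $n=km+\ell$ with $0\le\ell<m$. Using~\eqref{eq:key} $k$ times, together with $|\psi_m|\le1$ and $k\le n/m$, we obtain
\[
|\psi_n-\psi_m^k\,\psi_\ell|\le kKs^2\sigma_m\sqrt m\le\frac{Kt^2\sigma_m}{\sqrt m}.
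\]
Let $n\to\infty$. Then $\psi_\ell\to1$, because $s\to0$ and $\ell<m$. Under $\E_\pi$, the fixed variable $S_m$ is centered with variance $m\sigma_m^2$, so $\psi_m=1-m\sigma_m^2t^2/(2n)+o(1/n)$. As $km/n\to1$, it follows that $\psi_m^k\to e^{-\sigma_m^2t^2/2}$. Hence
\[
\limsup_{n\to\infty}\Bigl|\E_\pi\bigl[e^{itS_n/\sqrt n}\bigr]-e^{-\sigma_m^2t^2/2}\Bigr|\le\frac{Kt^2\sigma_m}{\sqrt m}.
\]
Letting $m\to\infty$ shows that $\E_\pi[e^{itS_n/\sqrt n}]\to e^{-\sigma^2t^2/2}$. By~\eqref{eq:forget}, $\E_x[e^{itS_n/\sqrt n}]$ has the same limit for every $x$. Bounded convergence extends this to every initial distribution, and L\'evy's continuity theorem completes the proof.
\end{proof}

\end{document}
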